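\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\begin{document}

\title{{\LARGE When replicates are necessary for estimating a baseline region}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the region on which a regression function of $q\ge2$ covariates stays at its unknown baseline value, when a budget of $N=mn$ responses is split into $m$ replicates at each of $n$ random covariate values. The region has bounded perimeter, and the function has smoothness $s\ge 0$ and takes off with order $k\ge s$. We determine the minimax risk for every allocation $(m,n)$, up to logarithmic factors. Replication improves the exponent of the risk if and only if $q\ge3$ and $k>s$. When no smoothness is assumed, accuracy $\varepsilon$ costs about $\varepsilon^{-q(k+1)}$ responses without replicates and about $\varepsilon^{-(q+2k)}$ with them. For $q\geq3$ the best allocation has risk of exact order $(\log N/N)^{1/(2k+q)}$, which is optimal among all non-sequential designs. The upper bounds are attained by a linear program in the $p$--values that does not use $k$. The procedure also estimates the baseline value, at a rate that is optimal up to logarithms unless the design is over-replicated, and that is slower than $N^{-1/2}$ for $q\ge3$. Finally, when the shape of the region and the error law are unrestricted, two replicates permit consistent estimation and one does not.
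\end{abstract}

\section{Introduction and Problem Formulation}

Many experiments are run to find out where a response leaves its background level. A combination of drugs is inert on some set of dose vectors, a queueing network has minimal delay on some set of loadings, and a volume of tissue is at rest outside a number of active foci. In each case a regression function $\mu$ equals its minimum $\tau_0$ on a region $S_0$ and exceeds it elsewhere. The experimenter must decide how much of the budget to spend on new covariate values and how much on replicates.

Sen, Banerjee and Michailidis (2010) treated one covariate, with $S_0=[0,d^0]$. They compute a $p$--value from the replicates at each dose, fit a stump to the $p$--values, and prove consistency as the numbers of doses and of replicates both diverge. They raise the allocation problem and study it by simulation. They expect the error of their estimator at a fixed budget to be U-shaped in the number of replicates, and on balance they recommend more doses. They also ask about designs without replicates and about baseline regions in several dimensions.

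Later work suggests that replicates are a convenience of the method. In one dimension they can be replaced by smoothing (Mallik et al.\ (2011)). For a cusp of order $k$ the rate $N^{-1/(2k+1)}$ is attained both without them (Mallik, Banerjee and Sen (2013)) and with them (Mallik et al.\ (2016)). For convex regions in the plane, Mallik, Banerjee and Woodroofe (2013) obtain $N^{-2/(4k+3)}$ with replicates and $N^{-1/(2k+2)}$ without. These are upper bounds for particular estimators, and the authors attribute the difference to kernel bias. The present paper shows that from dimension three onward replicates can carry information that no estimator recovers from an unreplicated sample of comparable size.

Formally, let $q\ge2$ and suppose that we observe
\begin{equation}\label{model}
Y_{ij}=\mu(X_i)+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,m,\qquad N=mn .
\end{equation}
The $X_i$ are i.i.d.\ on $[0,1]^q$ with a density satisfying $\kappa\le p_X\le1/\kappa$, where $0<\kappa\le1/2$. The errors are i.i.d.\ $N(0,\sigma^2)$ and independent of the $X_i$. We assume $\mu\ge\tau_0$ and put $S_0=\{x:\mu(x)=\tau_0\}$. The loss is $\lambda(\hat S\triangle S_0)$, where $\lambda$ is Lebesgue measure.

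Write $V(f)=\sum_{i=1}^q|D_if|((0,1)^q)$ for the total variation of $f$, so that $V(1_S)$ is the perimeter of $S$ up to a factor between $1$ and $\sqrt q$. For $s>0$ let $[f]_s$ be the largest H\"older constant, of exponent $s-\lceil s\rceil+1$, of the partial derivatives of $f$ of order $\lceil s\rceil-1$. Fix $L,B,H>0$. For $k>0$ and $0\le s\le k$, let $\mathcal M(k,s)$ be the class of measurable $\mu$ such that
\begin{itemize}
\item[(A1)] $\lambda(S_0)\ge\kappa$ and $V(1_{S_0})\le L$;
\item[(A2)] $G(t)\equiv\lambda\{0<\mu-\tau_0\le t\}\le Bt^{1/k}$ for all $t>0$;
\item[(A3)] $[\mu]_s\le H$ if $s>0$. Nothing is required if $s=0$.
\end{itemize}
In one dimension (A1) would bound the number of thresholds. In several dimensions it is the usual model for a region in image segmentation. Condition (A2) is a margin condition in the sense of Polonik (1995). It holds, for instance, if $S_0$ is convex and $\mu-\tau_0$ is at least a suitable multiple of $\mathrm{dist}(\cdot,S_0)^k$. A cusp of order $k$ has smoothness at most $k$, which explains the range of $s$.

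Our main result, Theorem \ref{main}, states that up to logarithmic factors the minimax risk is
\begin{equation}\label{rate}
r_{m,n}=n^{-1/q}+a_{m,n}^{1/(k+1)},\qquad
a_{m,n}=\min\left\{m^{-1/2}n^{-1/q},\ (mn)^{-\frac{s+1}{2s+q}}\right\}.
\end{equation}
Hence the budget needed for accuracy $\varepsilon$ is about $\varepsilon^{-(2k+q)}$ under the best allocation. Without replicates it is larger by a factor of about
\[
\varepsilon^{-(q-2)(k-s)/(s+1)} .
\]
The gain is present for arbitrarily smooth $\mu$, provided that the take-off is flatter still.

The reason is that a faint elevation over a large set can be confused with a baseline interrupted by a few tiny bumps. Averaging over space cannot separate the two, because the bumps raise the average. One needs enough responses at a single location to recognize a bump and limit its influence. Replicates supply these responses, and the boundedness of a $p$--value limits the influence.

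Replication is known to help in estimating certain scalar quantities. Examples are the error variance when the mean is rough (compare Wang et al.\ (2008)) and tail probabilities in nested simulation (Gordy and Juneja (2010)). It has also been studied algorithmically for simulation experiments (Binois et al.\ (2019)). We know of no earlier minimax separation between replicated and unreplicated designs for a baseline region. Patschkowski and Rohde (2016) study the related problem of recovering the support of a density under a margin condition, where the allocation question does not arise. Our main lower bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Its closest precedent is Carpentier et al.\ (2021), who apply that method to the baseline of a Gaussian vector under one-sided contamination, with no spatial structure.

Section \ref{known} describes the procedure for known $\tau_0$, and Section \ref{unknown} removes that assumption. Section \ref{allocation} gives the lower bounds and solves the allocation problem. Section \ref{arbitrary} treats regions of arbitrary shape, and Section \ref{discussion} lists what remains open. All proofs are in the Appendix. The positive constants $c,C,\alpha$ may change from line to line and depend at most on $q,k,s,\kappa,L,B,H,\sigma$.

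\section{A constrained $p$--value procedure: known $\tau_0$}\label{known}

Fix integers $\ell\ge\log n$ and $b\ge1$. Each $p$--value will pool the responses at $b$ neighboring covariate values, and so will be based on $M=mb$ responses. We require that
\begin{equation}\label{pool}
b=1,\qquad\mbox{or else (A3) holds with } s>0 \mbox{ and }\ mb\,(b\ell/n)^{2s/q}\le1 .
\end{equation}
Let $w=2^{-J}$ be the smallest power of $2$ with $\kappa nw^q\ge16b\ell$, and suppose that $w\le1$. Put
\[
\delta=w\quad(q\ge3),\qquad\qquad\delta=\ell w\quad(q=2).
\]
The dyadic cubes of side $w$ are called \emph{bins}. Let $\mathcal F$ be the set of functions $f:[0,1]^q\to[0,1]$ that are constant on bins and satisfy $V(f)\le2L$. For such functions $V(f)=w^{q-1}\sum|f_Q-f_{Q'}|$, summed over pairs of bins with a common face. Given a constant $\gamma$, we proceed as follows.
\begin{enumerate}
\item In each bin, split the $X_i$ into groups of size $b$ in the order of their indices, and discard any remainder. For a group with mean response $\bar Y$, compute the $p$--value
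\[
Z(\tau)=1-\Phi\{\sqrt M(\bar Y-\tau)/\sigma\}.
\]
If some bin has fewer than $\ell$ groups, stop and return arbitrary estimates.
\item Let $T^\tau$ be the function whose value on each bin is the average of $1/2-Z(\tau)$ over the groups in that bin. Define
\[
\mathcal F(\tau,\gamma)=\Big\{f\in\mathcal F:\ \int fT^\tau\le\gamma\delta\Big\}.
\]
\item Let $\hat f$ maximize $\int f$ over $\mathcal F(\tau_0,\gamma)$, and put $\hat S=\{\hat f\ge1/2\}$.
\end{enumerate}
In words, we seek the largest region of bounded perimeter on which the $p$--values average to nearly $1/2$. Relaxing indicators to functions, as in Chan, Esedo\=glu and Nikolova (2006), makes Step 3 a linear program of size $O(n)$. The stump of Sen, Banerjee and Michailidis (2010) compares the $p$--values with the fixed cut-off $1/4$. The constraint in Step 2 responds to much smaller departures from $1/2$.

\begin{theorem}\label{thm-known}
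Assume (A1) and (\ref{pool}). There is a constant $\gamma_0$ such that, for each fixed $\gamma\ge\gamma_0$, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{oracle}
\lambda(\hat S\triangle S_0)\le\inf_{t>0}\left\{4G(t)+C\delta\left(1+\frac1{\sqrt M\,t}\right)\right\}.
\end{equation}
Here $\gamma_0$ depends only on $q,\kappa,L,\sigma$ and, when $b>1$, on $s,H$. The constant $C$ depends only on these quantities and $\gamma$.
\end{theorem}

{\bf Remark:} Condition (A2) is not assumed, so the estimator adapts to every form of take-off. Under (A2), the choice $t=(\delta/\sqrt M)^{k/(k+1)}$ bounds the right side of (\ref{oracle}) by
\begin{equation}\label{power}
C\{\delta+(\delta/\sqrt M)^{1/(k+1)}\}.
\end{equation}

\subsection{Weaker assumptions on the errors}\label{relaxed}

We prove Theorems \ref{thm-known} and \ref{thm-unknown} under a weaker assumption than normality. Given the covariates, the $\epsilon_{ij}$ are independent, and the law of $\epsilon_{ij}$ depends only on $X_i$, is symmetric about zero, and has variance at most $\sigma^2$. Thus the upper bounds allow heteroscedastic and heavy-tailed errors, and only a bound on the variance need be known.

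\section{Estimation with an Unknown $\tau_0$}\label{unknown}

If $\tau$ lies appreciably below $\tau_0$, the $p$--values $Z(\tau)$ tend to be small everywhere, and no large region satisfies the constraint in Step 2. This leads to
\[
\hat\tau=\inf\Big\{\tau:\ \int f\ge\kappa/2\ \mbox{ for some } f\in\mathcal F(\tau,\gamma)\Big\}.
\]
The sets $\mathcal F(\tau,\gamma)$ increase with $\tau$, so $\hat\tau$ can be located by bisection. We then carry out Step 3 over $\mathcal F(\hat\tau,\gamma+D)$ for a constant $D$.

\begin{theorem}\label{thm-unknown}
Under the assumptions of Theorem \ref{thm-known} there are constants $D,\delta_0>0$, depending on the same quantities as $C$ there, with the following property. If $\delta\le\delta_0$, then with probability at least $1-e^{-\ell}$,
\[
0\le\tau_0-\hat\tau\le D\sigma\delta/\sqrt M ,
\]
and the resulting set $\hat S$ satisfies (\ref{oracle}) with a larger constant $C$.
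\end{theorem}

{\bf Remark:} The number $m$ may stay bounded, and $\mu$ may have flat stretches above its baseline.

\section{The Allocation Problem}\label{allocation}

In model (\ref{model}), let
\[
R_{m,n}=\inf_{\hat S}\ \sup_{\mu\in\mathcal M(k,s)}E_\mu\,\lambda(\hat S\triangle S_0),
\]
where the infimum is over all estimators. Recall $r_{m,n}$ and $a_{m,n}$ from (\ref{rate}).

\begin{theorem}\label{main}
Let $q\ge2$, $k>0$ and $0\le s\le k$. There are constants $\alpha$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $m\ge1$.
\begin{enumerate}
\item[(i)] $(\log n)^{-\alpha}r_{m,n}\le R_{m,n}\le(\log n)^{\alpha}r_{m,n}$. The lower bound holds even if $\tau_0$ is known.
\item[(ii)] There is an estimator with $P_\mu\{|\hat\tau-\tau_0|>(\log n)^\alpha a_{m,n}\}\le1/n$ for all $\mu\in\mathcal M(k,s)$. If $m\le n^{2k/q}$, every estimator $\tilde\tau$ satisfies
\[
\sup_{\mu\in\mathcal M(k,s)}P_\mu\{|\tilde\tau-\tau_0|\ge(\log n)^{-\alpha}a_{m,n}\}\ge1/4 .
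\]
\end{enumerate}
Both upper bounds are attained by the procedure of Section \ref{unknown}, without knowledge of $k$ or $B$.
\end{theorem}

{\bf The shape of the risk curve:} Let $m=N^{\beta+o(1)}$ with $0\le\beta<1$. Then $R_{m,n}=N^{-e(\beta)+o(1)}$, where
\[
e(\beta)=\begin{cases}
\dfrac{s+1}{(2s+q)(k+1)}, & 0\le\beta\le\dfrac{2s}{2s+q},\\[3mm]
\dfrac{2+(q-2)\beta}{2q(k+1)}, & \dfrac{2s}{2s+q}\le\beta\le\dfrac{2k}{2k+q},\\[3mm]
\dfrac{1-\beta}{q}, & \dfrac{2k}{2k+q}\le\beta<1 .
\end{cases}
\]
If $q=2$ or $s=k$, replication never improves the exponent. If $q\ge3$ and $s<k$, the exponent has a unique maximum $1/(2k+q)$, at $\beta=2k/(2k+q)$. In that case the minimax risk itself is U-shaped in $m$, after an initial plateau when $s>0$. For example, with three covariates, a quadratic take-off and $s=0$, the rate is $N^{-1/9}$ without replicates and $N^{-1/7}$ with them.

\subsection{Comparison with other designs}

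A \emph{non-sequential design} is any fixed or random list of covariate values, with repetitions allowed, chosen independently of $\mu$ and of the errors. In a \emph{sequential design} each covariate value may depend on the earlier observations. In both cases each entry yields one response with an independent $N(0,\sigma^2)$ error.

The loss from not replicating is not peculiar to i.i.d.\ sampling. It affects every design that spreads its observations evenly.

\begin{theorem}\label{thm-spread}
Let $w$ be sufficiently small, $\Lambda=\log(1/w)$ and $w^{-2s}\le M\le w^{-2k}$. Consider a non-sequential design such that, with probability at least $7/8$, no cube $w(z+[0,1)^q)$, $z\in\mathbb Z^q$, receives more than $M\Lambda^2$ observations. Then, for all estimators $\tilde S$ and $\tilde\tau$,
\begin{eqnarray*}
\sup_{\mu\in\mathcal M(k,s),\ \tau_0=0}P_\mu\left\{\lambda(\tilde S\triangle S_0)\ge\Lambda^{-\alpha}(w/\sqrt M)^{1/(k+1)}\right\}&\ge&1/4,\\
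\sup_{\mu\in\mathcal M(k,s)}P_\mu\left\{|\tilde\tau-\tau_0|\ge\Lambda^{-\alpha}w/\sqrt M\right\}&\ge&1/4 .
\end{eqnarray*}
\end{theorem}

Taking $w=N^{-1/(2s+q)}$ and $M=Nw^q$ shows that lattices, whether fixed, shifted or jittered, cannot improve on the exponent $e(0)$. In contrast, a balanced replicated design is optimal.

\begin{theorem}\label{thm-design}
Let $q\ge3$, $\varepsilon_N=(\log N/N)^{1/(2k+q)}$, and let $N$ be sufficiently large. Here risk means the supremum of $E_\mu\lambda(\hat S\triangle S_0)$ over $\mathcal M(k,s)$.
\begin{enumerate}
\item[(i)] With $m=\lceil\varepsilon_N^{-2k}\rceil$, $n=\lfloor N/m\rfloor$, $b=1$ and $\ell=\lceil\log n\rceil$, the procedure of Section \ref{unknown} has risk at most $C\varepsilon_N$.
\item[(ii)] Under every non-sequential design with $N$ observations, every estimator has risk at least $c\,\varepsilon_N$. Under every sequential design with $N$ observations, the risk is at least $cN^{-1/(2k+q)}$.
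\item[(iii)] There are a non-sequential design with at most $N$ observations and an estimator, neither depending on $k,s,B,H$, with risk at most $C(\log^2N/N)^{1/(2k+q)}$.
\end{enumerate}
\end{theorem}

The design in (iii) divides the budget equally among the allocations $m=1,2,4,\ldots$, and the estimator imposes all of their constraints in one linear program.

\section{Baseline Regions of Arbitrary Shape}\label{arbitrary}

We now drop (A1)--(A3) and leave the error law unspecified. Let the $X_i$ be i.i.d.\ with any law $P_X$ on $\mathbb R^q$. Given $X_i$, let the replicates be i.i.d.\ from a conditional law with mean $\mu(X_i)\ge\tau_0$, independently over $i$. We assume only that $EY_{11}^4<\infty$ and $P_X(S_0)>0$. For $m=2$ consider the following procedure.
\begin{enumerate}
\item From the first half of the sample compute an estimate $\hat\mu$ that is consistent in $L_2(P_X)$ for every law with a square integrable response. Such estimates exist by Stone (1977). Truncate $\hat\mu$ at $\pm\log n$.
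\item Let $\hat R$ be the average of $\{Y_{i1}-\hat\mu(X_i)\}\{Y_{i2}-\hat\mu(X_i)\}$ over the second half, and put $\eta=\min\{1,(\hat R_++n^{-1/3})^{1/4}\}$.
\item Let $\hat\tau$ be the empirical $\eta$--quantile of the $\hat\mu(X_i)$ in the second half, and put $\hat S=\{\hat\mu\le\hat\tau+2\eta\}$.
\end{enumerate}

\begin{theorem}\label{thm-universal}
\begin{enumerate}
\item[(i)] If $m=2$, then $\hat\tau\to\tau_0$ and $P_X(\hat S\triangle S_0)\to0$ in probability as $n\to\infty$, for every law described above.
\item[(ii)] If $m=1$, no sequence of estimators of $S_0$ is consistent for all such laws. This remains true if $P_X$ is uniform on $[0,1]^q$, the responses are binary, $\mu$ is continuous, $\lambda(S_0)\ge1/2$, and $\tau_0=1/2$ is known.
\end{enumerate}
\end{theorem}

{\bf Remark:} One response per covariate value is enough to estimate $\mu$. The second reveals how accurate the estimate is, through the classical separation of pure error from lack of fit. The obstruction in (ii) is related to the one found by Barber (2020) for distribution-free inference in binary regression. Its proof is a diagonal argument in the tradition of Devroye (1982).

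\section{Concluding Discussion}\label{discussion}

For baseline regions of bounded perimeter, the allocation between covariate values and replicates determines the exponent of the minimax risk. When $q\ge3$ and $k>s$, the optimal exponent in model (\ref{model}) requires a number of replicates that grows as a power of the budget. Averaged $p$--values retain enough information to attain the optimal exponent for every allocation.

Several questions remain. The bounds in Theorem \ref{main} differ by powers of $\log n$, and we do not know whether the additional logarithm in Theorem \ref{thm-design}(iii) is necessary. The procedure uses the bounds $\kappa,L,\sigma$, and also $s,H$ when it pools covariate values. Its constants are conservative and would need calibration in practice. Finally, the lower bounds use regions with many small holes. They do not imply that replication helps when $S_0$ is known to be convex.

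\section{Appendix}

We begin with three auxiliary results. Let $E_jf$ be the function obtained by averaging $f$ over each dyadic cube of side $2^{-j}$. We use the standard facts
\begin{equation}\label{bv}
V(E_jf)\le V(f),\qquad\|f-E_jf\|_1\le2^{-j}V(f),\qquad V(1_{S\cup S'})\le V(1_S)+V(1_{S'}).
\end{equation}
The first holds because translating $f$ by $h$ in direction $i$ changes it by at most $h|D_if|$ in $L_1$ on the common domain. For the second, $E_j$ is a product of $q$ one-dimensional averaging operators. Each is an $L_1$ contraction, and the $i$th moves $f$ by at most $2^{-j}|D_if|$. The third is subadditivity of perimeter; see Ambrosio, Fusco and Pallara (2000).

In the setting of Section \ref{known}, condition on which bin contains each $X_i$. The groups are then independent, and the covariates of a group in bin $Q$ are i.i.d.\ with the law of $X$ given $X\in Q$. Let $\nu^\tau$ be the function whose value $\nu_Q^\tau$ on $Q$ is the mean of $1/2-Z(\tau)$ for such a group.

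The first lemma is a multiscale bound of the kind used in total variation denoising (H\"utter and Rigollet (2016), Sadhanala, Wang and Tibshirani (2016)).

\begin{lemma}\label{noise}
Fix $\tau_1\in\mathbb R$ and put $C_0=1+16L$. With probability at least $1-e^{-\ell}$, every bin has at least $\ell$ groups and
\[
\Big|\int f(T^\tau-\nu^\tau)\Big|\le C_0\delta\qquad\mbox{for all } f\in\mathcal F,\ \tau\in\{\tau_0,\tau_1\}.
\]
\end{lemma}

{\bf Proof:} There are $w^{-q}\le e^\ell/16$ bins. Each count is binomial with mean at least $16b\ell$, so by Chernoff's bound it is below $8b\ell$ with probability at most $e^{-2\ell}$. Condition on bin memberships for which this happens in no bin, and let $\zeta=T^\tau-\nu^\tau$.

On a dyadic cube of side $2^{-j}$, $0\le j\le J$, the value of $E_j\zeta$ is a weighted mean of independent centered variables, each with range of length one. The squared weights sum to at most $2^{-(J-j)q}/\ell$. By Hoeffding's inequality, this value exceeds $2^{-(J-j)q/2}$ in modulus with probability at most $2e^{-2\ell}$. There are at most $e^\ell/8$ cubes and two values of $\tau$. Thus, outside an event of total probability at most $e^{-\ell}$, we have $\|E_j\zeta\|_\infty\le2^{-(J-j)q/2}$ for all $j\le J$.

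By (\ref{bv}), $\|E_jf-E_{j-1}f\|_1\le\|f-E_{j-1}f\|_1\le2^{1-j}V(f)$. Since $f=E_Jf$,
\begin{eqnarray*}
\Big|\int f\zeta\Big|&\le&\|E_0\zeta\|_\infty+\sum_{j=1}^J\|E_jf-E_{j-1}f\|_1\|E_j\zeta\|_\infty\\
&\le& w^{q/2}+4Lw\sum_{i=0}^{J-1}2^{-i(q/2-1)} .
\end{eqnarray*}
The last sum is at most $4$ if $q\ge3$, and equals $J\le\ell$ if $q=2$. \hfill$\Box$

The second lemma gives explicit priors with matching moments.

\begin{lemma}\label{moments}
Let $K\ge1$ be an integer, $a>0$, $0<u\le1/2$ and $t=ua/K^2$. There are probability measures $\pi_0$ on $\{0\}\cup[a/K^2,a]$ and $\pi_1$ on $\{t\}\cup[a/K^2,a]$ such that
\begin{enumerate}
\item[(a)] $\pi_0\{0\}\ge1-4u$ and $\pi_1\{t\}\ge1-4u$;
\item[(b)] for every vector $h$ with $a\|h\|_2\le\sigma$, the mixtures $\int N(\xi h,\sigma^2I)\,\pi_i(d\xi)$, $i=0,1$, are within $2^{-K/2}$ in total variation distance.
\end{enumerate}
\end{lemma}

{\bf Proof:} Let $x_j=aj^2/K^2$ for $0\le j\le K$. Lagrange interpolation gives $P(t)=\sum_je_jP(x_j)$ for every polynomial $P$ of degree at most $K$, where $e_j=\prod_{i\ne j}(u-i^2)/(j^2-i^2)$. We have $e_0>0$ and, for $j\ge1$,
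\[
|e_j|\le\frac u{j^2}\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac u{j^2}\,\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le\frac{2u}{j^2}.
\]
Hence $\sum_{j\ge1}|e_j|\le4u$. Since $\sum_je_j=1$, we may put $A=\sum_je_j^+=1+\sum_je_j^-\ge1$. Let $\pi_0$ give mass $e_j^+/A$ to $x_j$. Let $\pi_1$ give mass $1/A$ to $t$ and mass $e_j^-/A$ to $x_j$. Then (a) holds, and the first $K$ moments agree.

For (b), projection onto $h$ reduces the problem to two mixtures of $N(\theta,1)$, where $\theta=\xi\|h\|_2/\sigma\in[0,1]$. Let $\Delta_j$ be the difference between the $j$th moments of $\theta$, so that $\Delta_j=0$ for $j\le K$ and $|\Delta_j|\le1$ always. The densities differ by $\phi\sum_j\Delta_j\mathrm{He}_j/j!$, where $\phi$ is the standard normal density and $\mathrm{He}_j$ are the Hermite polynomials. By the Cauchy--Schwarz inequality and orthogonality, the distance is at most $\frac12(\sum_{j>K}1/j!)^{1/2}\le2^{-K/2}$. \hfill$\Box$

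For the lower bounds, define
\[
\psi_0(x)=(1-\|x\|_2^2/q)_+^k,\qquad\psi(x)=\frac{\psi_0(x)}{\sum_{z\in\mathbb Z^q}\psi_0(x-z)},\qquad\psi_{w,z}(x)=\psi(x/w-z).
\]
The denominator is periodic and at least $(3/4)^k$. We have $\sum_z\psi_{w,z}=1$, and $\psi_{w,z}$ is positive exactly on the open ball $U_z$ with center $wz$ and radius $\sqrt q\,w$.

\begin{lemma}\label{bumps}
Let $I\subset\mathbb Z^q$ be finite and $g=\sum_{z\in I}\xi_z\psi_{w,z}$, where $0<t\le\xi_z\le a$. Then
\[
\lambda\{g>0\}\le C|I|w^q,\qquad V(1_{\{g>0\}})\le C|I|w^{q-1},
\]
$\lambda\{0<g\le y\}\le C|I|w^q(y/t)^{1/k}$ for all $y>0$, and $[g]_s\le Caw^{-s}$ if $0<s\le k$.
\end{lemma}

{\bf Proof:} The first two bounds hold because $\{g>0\}=\bigcup_{z\in I}U_z$. For the third, $\{0<g\le y\}\subset\bigcup_{z\in I}\{0<\psi_{w,z}\le y/t\}$, and $\psi\ge c\psi_0$ gives $\lambda\{0<\psi\le y\}\le Cy^{1/k}$. For the last, $[\psi]_s<\infty$ because $s\le k$, and each point lies in a bounded number of the balls. \hfill$\Box$

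{\bf Proof of Theorem \ref{thm-known}:} We work under the assumptions of Section \ref{relaxed} and on the event in Lemma \ref{noise}. Write $\nu=\nu^{\tau_0}$ and $\rho_Q=\lambda(Q\setminus S_0)/\lambda(Q)$.

{\it Step 1: Expected $p$--values.} Let $W$ be symmetric with variance at most one, and let $x\ge0$. By symmetry, $E\Phi(x+W)-\frac12=\frac12E\{\Phi(W+x)-\Phi(W-x)\}$. Since $P(|W|\le2)\ge3/4$, it follows that
\begin{equation}\label{link}
c_0\min(x,1)\le E\Phi(x+W)-\tfrac12\le\min(x,1),\qquad c_0=\tfrac34\phi(3).
\end{equation}
Apply this conditionally on the covariates of a group, with $x=\sqrt M(\bar\mu-\tau_0)/\sigma$, where $\bar\mu$ is the mean of $\mu$ over the group. If a fraction $p$ of the group has $\mu>\tau_0+t$, then $\min(x,1)\ge p\min(\sqrt Mt/\sigma,1)$. The density of $X$ given $X\in Q$ lies between $\kappa^2/\lambda(Q)$ and $\kappa^{-2}/\lambda(Q)$. Therefore, for all $f\in\mathcal F$ and $t>0$,
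\begin{equation}\label{detect}
\int f\nu\ge c_0\kappa^2\min(\sqrt Mt/\sigma,1)\int_{\{\mu>\tau_0+t\}}f .
\end{equation}

{\bf Claim:} $\nu_Q\le C\rho_Q$ whenever $\rho_Q\le1/2$. If $b=1$, this holds for every bin.

For $b=1$, (\ref{link}) gives $\nu_Q\le P(X\notin S_0\mid X\in Q)\le\kappa^{-2}\rho_Q$. For $b>1$, (A3) provides a polynomial $P$ of degree at most $\lceil s\rceil-1$ with $|\mu-\tau_0-P|\le Cw^s$ on $Q$. Then $|P|\le Cw^s$ on $Q\cap S_0$, which is at least half of $Q$. We use the Remez inequality of Brudnyi and Ganzburg (1973): the supremum of $|P|$ on a cube is at most a constant times its supremum on any subset of at least half the volume, the constant depending only on the degree and the dimension. It yields $\mu-\tau_0\le Cw^s$ on $Q$. By (\ref{link}) and (\ref{pool}),
\[
\nu_Q\le\sigma^{-1}\sqrt M\,E\{\mu(X)-\tau_0\mid X\in Q\}\le C\sqrt Mw^s\rho_Q\le C\rho_Q .
\]
This proves the Claim.

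{\it Step 2: A large feasible function.} By (\ref{bv}),
\[
w^q\sum_Q\min(\rho_Q,1-\rho_Q)\le2w^q\sum_Q\rho_Q(1-\rho_Q)=\|1_{S_0}-E_J1_{S_0}\|_1\le Lw .
\]
Let $f^*=(2E_J1_{S_0}-1)_+$, which equals $(1-2\rho_Q)_+$ on $Q$. Then $V(f^*)\le2L$, and
\[
\lambda(S_0)-\int f^*=w^q\sum_Q\min(\rho_Q,1-\rho_Q)\le Lw .
\]
The Claim gives $\int f^*\nu\le CLw$. By Lemma \ref{noise}, $f^*\in\mathcal F(\tau_0,\gamma_0)$ with $\gamma_0=CL+C_0$. If $b=1$, we also have $\int(E_J1_{S_0})\nu\le Cw^q\sum_Q\rho_Q(1-\rho_Q)\le CLw$, so that
\begin{equation}\label{feasible}
E_J1_{S_0}\in\mathcal F(\tau_0,\gamma_0)\qquad(b=1).
\end{equation}

{\it Step 3: Feasible functions put little mass outside $S_0$.} If $f\in\mathcal F(\tau_0,\gamma)$, then $\int f\nu\le(\gamma+C_0)\delta$. By (\ref{detect}), for every $t>0$,
\begin{equation}\label{outside}
\int_{S_0^c}f\le G(t)+C\delta\left(1+\frac1{\sqrt M\,t}\right).
\end{equation}
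Finally,
\begin{equation}\label{round}
\tfrac12\lambda(\hat S\triangle S_0)\le\|\hat f-1_{S_0}\|_1=\lambda(S_0)-\int\hat f+2\int_{S_0^c}\hat f .
\end{equation}
Since $\int\hat f\ge\int f^*\ge\lambda(S_0)-Lw$, the theorem follows from (\ref{outside}). \hfill$\Box$

{\bf Proof of Theorem \ref{thm-unknown}:} Choose $D$ with $c_0D\kappa/2>\gamma+C_0$, and then $\delta_0$ with $D\delta_0\le1$ and $L\delta_0\le\kappa/2$. Apply Lemma \ref{noise} with $\tau_1=\tau_0-D\sigma\delta/\sqrt M$.

The function $f^*$ lies in $\mathcal F(\tau_0,\gamma)$ and has integral at least $\kappa/2$, so $\hat\tau\le\tau_0$. Since $\mu\ge\tau_0$, (\ref{link}) gives $\nu^{\tau_1}\ge c_0D\delta$ everywhere. Thus, for $\tau\le\tau_1$ and $f\in\mathcal F$ with $\int f\ge\kappa/2$,
\[
\int fT^\tau\ge\int fT^{\tau_1}\ge(c_0D\kappa/2-C_0)\delta>\gamma\delta .
\]
Hence $\hat\tau\ge\tau_1$. As $\Phi$ is increasing and $1$--Lipschitz, $T^{\tau_0}\le T^{\hat\tau}\le T^{\tau_0}+D\delta$. It follows that
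\begin{equation}\label{sandwich}
\mathcal F(\tau_0,\gamma)\subset\mathcal F(\hat\tau,\gamma+D)\subset\mathcal F(\tau_0,\gamma+D).
\end{equation}
So $f^*$ is feasible, and Step 3 above applies with $\gamma+D$ in place of $\gamma$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm-spread}:} All limits are as $w\to0$, and they are uniform in $M$ and in the design. Put
\[
a=M^{-1/2}\Lambda^{-2},\qquad K=\lceil4q\Lambda\rceil .
\]
For a number $u\le1/2$ and a set $I\subset\mathbb Z^q$ with $|I|\le Cw^{-q}$, both chosen below, take $t,\pi_0,\pi_1$ from Lemma \ref{moments}. Let $\Pi_i$ be the law of $\mu=\sum_{z\in I}\xi_z\psi_{w,z}$ when the $\xi_z$ are i.i.d.\ from $\pi_i$. Since $aw^{-s}\le\Lambda^{-2}$, Lemma \ref{bumps} shows that all these functions satisfy (A3) for small $w$.

{\it Step 1: The priors are nearly indistinguishable.} Condition on a realization of the design that has at most $M\Lambda^2$ observations in each cube. Let $h_z$ be the vector of values of $\psi_{w,z}$ at the observations. The ball $U_z$ meets a bounded number of cubes, so $a\|h_z\|_2\le C/\Lambda\le\sigma$.

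Change the laws of the coefficients from $\pi_0$ to $\pi_1$ one at a time. At each change, condition on all the other coefficients and subtract their contribution from the responses. By Lemma \ref{moments}(b) and convexity of the total variation distance, the change moves the law of the responses by at most $2^{-K/2}$. The total movement is at most $|I|2^{-K/2}\to0$. Unconditionally, the laws of the data under $\Pi_0$ and $\Pi_1$ are within $1/8+o(1)$, so the two error probabilities of any test sum to at least $7/8-o(1)$.

Call a coefficient \emph{exceptional} if it differs from $0$ under $\Pi_0$, or from $t$ under $\Pi_1$. Call $\mu$ \emph{typical} if at most $64u|I|$ coefficients are exceptional. By Markov's inequality, $\mu$ is typical with probability at least $15/16$ under each prior. Restricted to typical $\mu$, the two error probabilities therefore sum to at least $3/4-o(1)$. Consequently every test errs with probability at least $1/4$ at some typical $\mu$ from one of the priors.

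{\it Step 2: The region.} Let $r=(w/\sqrt M)^{1/(k+1)}$. The bounds on $M$ give $w\le r\le w^{1/(k+1)}$. Choose
\[
u=\frac w{r\Lambda}\le\frac1\Lambda,\qquad\mbox{so that}\qquad t=\frac{r^k}{\Lambda^3K^2},\qquad\mbox{and put}\qquad v=\frac{t^{1/k}}{\Lambda}.
\]
Then $\Lambda^{-\alpha}r\le v\le r$. Since $q\ge2$, we have $p\equiv\lfloor v^{1/q}/w\rfloor\to\infty$. Let $I$ be a discrete cube of $p^q$ lattice points, placed so that $U=\bigcup_{z\in I}U_z$ lies inside the unit cube. For small $w$,
\[
v/2\le|I|w^q\le v,\qquad v/2\le\lambda(U)\le Cv\to0 .
\]
Under both priors $\mu$ vanishes off $U$, so $\tau_0=0$ and $\lambda(S_0)\ge\kappa$. Every nonzero coefficient is at least $t$, so Lemma \ref{bumps} gives $G(y)\le Cv(y/t)^{1/k}=Cy^{1/k}/\Lambda$. Thus (A2) holds.

For a typical $\mu$ from $\Pi_0$, the same lemma gives
\[
V(1_{S_0})\le Cuv/w\le C/\Lambda,\qquad\lambda(S_0^c)\le Cuv=o(v).
\]
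Under $\Pi_1$ all coefficients are positive, so $S_0^c=U$. This set is the union of a cube of side $pw$ and the $O(p^{q-1})$ balls $U_z$ that protrude from it. By (\ref{bv}), $V(1_{S_0})\le C(pw)^{q-1}\to0$. Hence all typical functions belong to $\mathcal M(k,s)$.

Given $\tilde S$, decide for $\Pi_1$ when $\lambda(\tilde S\cap U)<\lambda(U)/2$. At a typical $\mu$, an error of this test implies $\lambda(\tilde S\triangle S_0)\ge\lambda(U)/2-o(v)\ge v/8$. Step 1 now gives the first assertion.

{\it Step 3: The baseline.} Let $I$ consist of all $z$ for which $U_z$ meets $[0,1]^q$. Put $a'=a/(2K^2)$ and $u=\Lambda^{-1}\min\{w,(a')^{1/k}\}$. Since $M^{-1/2}\ge w^k$, we have $u\ge\Lambda^{-\alpha}w$. Hence $t=ua/K^2\ge\Lambda^{-\alpha}w/\sqrt M$, with a larger $\alpha$.

On the unit cube $\sum_{z\in I}\psi_{w,z}=1$, so under $\Pi_1$ we may write $\mu=t+\sum_{z\in I}(\xi_z-t)\psi_{w,z}$. Thus a typical $\mu$ is a constant, equal to $0$ under $\Pi_0$ and to $t$ under $\Pi_1$, plus at most $Cuw^{-q}$ bumps with coefficients in $[a',a]$. By Lemma \ref{bumps} these bumps cover a volume of at most $Cu\to0$, so the constant is $\tau_0$. Moreover,
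\[
V(1_{S_0})\le Cu/w\le C/\Lambda,\qquad G(y)\le Cu(y/a')^{1/k}\le Cy^{1/k}/\Lambda .
\]
So typical functions belong to $\mathcal M(k,s)$. Apply Step 1 to the test that decides for $\Pi_1$ when $\tilde\tau>t/2$. An error implies $|\tilde\tau-\tau_0|\ge t/2$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm-design}:} {\it Part (i).} Here $n\asymp\varepsilon_N^{-q}\log N$, so $\delta=w\asymp\varepsilon_N$ and $M\asymp\varepsilon_N^{-2k}$. The bound follows from Theorem \ref{thm-unknown} and (\ref{power}), because the loss is at most one and $e^{-\ell}\le1/n\le\varepsilon_N$.

{\it Part (ii).} For small $w$, choose a family of disjoint balls $U_z$ inside the unit cube, with cardinality of order $w^{-q}$. Arrange them into as many blocks of $p=\lceil C_1/w\rceil$ balls as possible. The number $d$ of blocks is of order $w^{1-q}/C_1$. For $\theta\in\{0,\ldots,p\}^d$, let $\mu_\theta$ carry the bump $t\psi_{w,z}$ on ball number $\theta_i$ of block $i$, and no bump in that block if $\theta_i=0$. Take $t=c_1w^k$. By Lemma \ref{bumps}, all $\mu_\theta$ belong to $\mathcal M(k,s)$, with $\tau_0=0$, if we fix $c_1$ small and then $C_1$ large.

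Given $\hat S$, let $\hat\theta_i$ minimize the volume of the symmetric difference between $\hat S$ and the corresponding baseline set within block $i$. If $\hat\theta_i\ne\theta_i$, the loss within the block is at least half the volume of a ball. Therefore, under any prior on $\theta$,
\begin{equation}\label{assouad}
E\lambda(\hat S\triangle S_0)\ge cw\cdot\frac1d\sum_{i=1}^dP(\hat\theta_i\ne\theta_i).
\end{equation}
Let $N_i$ be the number of observations in block $i$.

For a non-sequential design, let the $\theta_i$ be independent and uniform on $\{1,\ldots,p\}$. Condition on the design and on the other coordinates of $\theta$. The mutual information between $\theta_i$ and the responses is at most the average Kullback--Leibler divergence from the law with $\theta_i=0$, which is at most $N_it^2/(2\sigma^2p)$. The mean of these bounds over $i$ is at most $CNw^{2k+q}$. By Fano's inequality, the average error probability in (\ref{assouad}) is at least
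\[
1-\frac{CNw^{2k+q}+\log2}{\log p}.
\]
This exceeds $1/2$ when $w$ is a sufficiently small multiple of $\varepsilon_N$.

For a sequential design, let the $\theta_i$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\ldots,p\}$. Let $P_{i,0}$ and $P_{i,1}$ be the laws of the data given $\theta_i=0$ and given $\theta_i\ne0$. Then
\begin{equation}\label{twopoint}
P(\hat\theta_i\ne\theta_i)\ge\tfrac12\{1-\mathrm{TV}(P_{i,0},P_{i,1})\}.
\end{equation}
Joint convexity and the chain rule give
\[
\mathrm{KL}(P_{i,0}\,\|\,P_{i,1})\le\frac{t^2E(N_i\mid\theta_i=0)}{2\sigma^2p}\le\frac{t^2EN_i}{\sigma^2p}.
\]
The mean over $i$ is again at most $CNw^{2k+q}$. If $w$ is a small multiple of $N^{-1/(2k+q)}$, the inequalities of Pinsker and Jensen bound the average distance in (\ref{twopoint}) by $1/2$. Now use (\ref{assouad}).

{\it Part (iii).} Let $\ell=\lceil\log N\rceil$ and $b=1$. For $i=0,1,\ldots$, draw an independent sample from (\ref{model}) with $m_i=2^i$ and $n_i=\lfloor N/(2^{i+1}\ell)\rfloor$, continuing as long as the corresponding bin width $w_i=2^{-J_i}$ is at most $\delta_0$. There are at most $2\ell$ samples, so the budget is respected. Use a subscript $i$ for objects computed from the $i$th sample. Let $\hat f$ maximize $\int f$ over $f\in\mathcal F_0$ subject to
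\[
E_{J_i}f\in\mathcal F_i(\hat\tau_i,\gamma+D)\qquad\mbox{for all } i,
\]
and put $\hat S=\{\hat f\ge1/2\}$.

With probability at least $1-2\ell/N$, the events used in Theorem \ref{thm-unknown} hold for all the samples. By (\ref{feasible}) and (\ref{sandwich}), $E_{J_0}1_{S_0}$ is then feasible, so $\int\hat f\ge\lambda(S_0)$. For each $i$, (\ref{outside}) applies to $E_{J_i}\hat f$, and $\|\hat f-E_{J_i}\hat f\|_1\le2Lw_i$. By (\ref{round}) and (A2),
\[
\lambda(\hat S\triangle S_0)\le C\min_i\{w_i+(w_i2^{-i/2})^{1/(k+1)}\}.
\]
Since $w_i\asymp(2^i\ell^2/N)^{1/q}$, the choice $2^i\asymp(N/\ell^2)^{2k/(2k+q)}$ gives the result. This index is among those sampled when $N$ is large. \hfill$\Box$

{\bf Proof of Theorem \ref{main}:} Define $w_{m,n}=\max\{n^{-1/q},(mn)^{-1/(2s+q)}\}$ and $M_{m,n}=mn\,w_{m,n}^q$. Since $w^{1-q/2}$ is nonincreasing in $w$,
\begin{equation}\label{identity}
w_{m,n}/\sqrt{M_{m,n}}=w_{m,n}^{1-q/2}(mn)^{-1/2}=a_{m,n}.
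\end{equation}
Also $w_{m,n}\le r_{m,n}$, because $s\le k$. These relations hold for non-integer $n$ as well.

{\it Upper bounds.} Let $\ell=\lceil\log n\rceil$, $n'=n/\ell$ and $b=\lfloor n'w_{m,n'}^q\rfloor\ge1$. If $b>1$, then $b\le n'(mn')^{-q/(2s+q)}$. This forces $s>0$ and is equivalent to the inequality in (\ref{pool}). The procedure has $w\asymp w_{m,n'}$ and $M\asymp M_{m,n'}$, and $\delta\to0$ uniformly in $m$. By Theorem \ref{thm-unknown}, (\ref{power}) and (\ref{identity}), with probability at least $1-1/n$,
\[
\lambda(\hat S\triangle S_0)\le C\ell\,r_{m,n'}\le C\ell^2r_{m,n},\qquad|\hat\tau-\tau_0|\le C\ell\,a_{m,n'}\le C\ell^2a_{m,n}.
\]
The exceptional event adds at most $1/n\le r_{m,n}$ to the risk of $\hat S$.

{\it Lower bounds when $m\le n^{2k/q}$.} Take $w=w_{m,n}$ and $M=M_{m,n}$. Then $w^{-2s}\le M\le w^{-2k}$, $nw^q\ge1$ and $\Lambda=\log(1/w)\asymp\log n$. The number of $X_i$ in a cube of side $w$ is binomial with mean at most $nw^q/\kappa$. For large $n$ it exceeds $\Lambda^2nw^q$ with probability at most $e^{-\Lambda^2}$. A union bound over the $O(w^{-q})$ cubes verifies the hypothesis of Theorem \ref{thm-spread}. Moreover $(w/\sqrt M)^{1/(k+1)}\ge w\ge n^{-1/q}$, so $r_{m,n}\le2a_{m,n}^{1/(k+1)}$. Both lower bounds follow from that theorem and (\ref{identity}).

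{\it Lower bound when $m>n^{2k/q}$.} Now $r_{m,n}\le2n^{-1/q}$. Use the block construction and the second prior from the proof of Theorem \ref{thm-design}(ii), both of which are valid for every $q\ge2$. The laws $P_{i,0}$ and $P_{i,1}$ can be coupled to agree unless the selected ball contains some $X_j$. Hence their distance is at most $Cnw^q$, for every $m$. Taking $w$ to be a small multiple of $n^{-1/q}$ in (\ref{assouad}) and (\ref{twopoint}) gives $R_{m,n}\ge cn^{-1/q}$. \hfill$\Box$

{\bf Proof of Theorem \ref{thm-universal}:} {\it Part (i).} Truncation preserves consistency, so $R\equiv\int(\hat\mu-\mu)^2dP_X\to0$ in probability. Given the first half of the sample, the terms averaged in $\hat R$ are i.i.d.\ with mean $R$ and variance at most $8(EY_{11}^4+\log^4n)$. Thus $\hat R-R=o_p(n^{-1/3})$. It follows that $\eta\to0$ in probability and that, with probability tending to one, $R\le\eta^4$. In that case
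\[
P_X\{|\hat\mu-\mu|>\eta\}\le\eta^2 .
\]
Let $F$ be the distribution function of $\hat\mu(X)$ given the first half, and let $\hat F$ be its empirical version from the second half. Since $\eta^2\ge n^{-1/6}$, the Dvoretzky--Kiefer--Wolfowitz inequality gives $\|\hat F-F\|_\infty\le\eta^2$ with probability tending to one. On these events, and for small $\eta$,
\[
\hat F(y)\le2\eta^2<\eta\quad(y<\tau_0-\eta),\qquad\hat F(\tau_0+\eta)\ge P_X(S_0)-2\eta^2\ge\eta .
\]
Hence $|\hat\tau-\tau_0|\le\eta$. At a point $x$ with $|\hat\mu(x)-\mu(x)|\le\eta$, membership in $S_0$ implies membership in $\hat S$, which in turn implies $\mu(x)\le\tau_0+4\eta$. Therefore
\[
P_X(\hat S\triangle S_0)\le\eta^2+P_X\{0<\mu-\tau_0\le4\eta\},
\]
and the right side tends to zero in probability.

{\it Part (ii).} Write $\mu=1/2+g$, and suppose that $\hat S_n$ is consistent for every continuous $g$ with $0\le g\le1/10$ and $\lambda\{g=0\}\ge1/2$. For each such $g$,
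\begin{equation}\label{limit}
E_g\lambda(\hat S_n)\to\lambda\{g=0\}.
\end{equation}
Let $\chi_j\ge0$ be a continuous function of period one and mean one that is positive on a fraction at most $2^{-j}/10$ of each period. Let $x^{(1)}$ denote the first coordinate of $x$. Starting from $g_0=0$ and $n_0=1$, we construct functions $g_j$ that vanish for $x^{(1)}\le1/2$, and increasing integers $n_j$.

Put $\varepsilon_j=2^{-j}/(10\,n_{j-1}\|\chi_j\|_\infty)$ and $g_j'(x)=g_{j-1}(x)+\varepsilon_j(2x^{(1)}-1)_+$. The zero set of $g_j'$ has volume $1/2$. By (\ref{limit}) there is $n_j>n_{j-1}$ with $E_{g_j'}\lambda(\hat S_{n_j})<0.6$. For a positive integer $K$ let
\[
g_{j,K}(x)=g_{j-1}(x)+\varepsilon_j(2x^{(1)}-1)_+\,\chi_j(Kx^{(1)}).
\]
As $K\to\infty$, $g_{j,K}\to g_j'$ in the weak$^*$ topology of $L_\infty$. For each binary vector $y$, the likelihood $\prod_{i\le n_j}\{1/2+(2y_i-1)g_{j,K}(x_i)\}$ is a bounded product of functions of distinct variables. It therefore converges weak$^*$ to the likelihood under $g_j'$. So we may fix $K$ such that $g_j\equiv g_{j,K}$ satisfies $E_{g_j}\lambda(\hat S_{n_j})<0.6$.

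All these functions are bounded by $1/10$. The $g_j$ converge uniformly to a continuous $g$ with $\|g-g_j\|_\infty\le1/(10n_j)$. The laws of $n_j$ observations under $g$ and $g_j$ are thus within $1/10$ in total variation distance, and $E_g\lambda(\hat S_{n_j})<0.7$ for every $j$. But $\lambda\{g=0\}\ge1-\sum_{j\ge1}2^{-j}/10=0.9$, which contradicts (\ref{limit}). \hfill$\Box$

\section*{References}
\small

Ambrosio, L., Fusco, N. and Pallara, D. (2000). {\it Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? {\it Electron. J. Stat.} {\bf 14}.

Binois, M., Huang, J., Gramacy, R. B. and Ludkovski, M. (2019). Replication or exploration? Sequential design for stochastic simulation experiments. {\it Technometrics} {\bf 61}.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. {\it Math. USSR Izv.} {\bf 7}.

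Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\it Ann. Statist.} {\bf 39}.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. {\it Ann. Statist.} {\bf 49}. arXiv:1809.08330.

Chan, T. F., Esedo\=glu, S. and Nikolova, M. (2006). Algorithms for finding global minimizers of image segmentation and denoising models. {\it SIAM J. Appl. Math.} {\bf 66}.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. {\it IEEE Trans. Pattern Anal. Mach. Intell.} {\bf 4}.

Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. {\it Management Sci.} {\bf 56}.

H\"utter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. {\it Conference on Learning Theory}.

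Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$-value based threshold estimation in regression settings. {\it Electron. J. Stat.} {\bf 7}, 2477--2515.

Mallik, A., Banerjee, M. and Woodroofe, M. (2013). Baseline zone estimation in two dimensions. arXiv:1312.6414.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$-value framework in dose-response and regression settings. {\it Biometrika} {\bf 98}. arXiv:1106.1916.

Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2016). Asymptotics for $p$-value based threshold estimation under repeated measurements. {\it J. Statist. Plann. Inference} {\bf 174}.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. {\it Ann. Statist.} {\bf 44}. arXiv:1408.4057.

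Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters: an excess mass approach. {\it Ann. Statist.} {\bf 23}.

Sadhanala, V., Wang, Y.-X. and Tibshirani, R. J. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. {\it Advances in Neural Information Processing Systems} {\bf 29}.

Sen, B., Banerjee, M. and Michailidis, G. (2010). Threshold estimation based on a $P$-value framework. arXiv:1008.4316.

Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann. Statist.} {\bf 5}.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. {\it Ann. Statist.} {\bf 36}.

\end{document}
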